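\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\iu{\mathrm{i}}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\conv{\mathrm{conv}}
\def\range{\mathrm{range}}
\def\Sp{\mathrm{Sp}}
\def\Spn{\mathrm{Sp}(2n)}
\def\Spkn{\mathrm{Sp}(2k,2n)}
\def\SPSD{\mathcal{SPSD}}
\def\calB{\mathcal{B}}
\def\calC{\mathcal{C}}
\def\calD{\mathcal{D}}
\def\calF{\mathcal{F}}
\def\calK{\mathcal{K}}
\def\calO{\mathcal{O}}
\def\calV{\mathcal{V}}
\def\calW{\mathcal{W}}

\title{Symplectic eigenvalues and the trace minimization theorem\\ under trace constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
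\maketitle

\begin{abstract}
The trace minimization theorem gives the minimum of one trace function over the rectangular symplectic matrices in terms of symplectic eigenvalues. We extend it to minimization under additional trace constraints, allowing a weight and symmetric matrices that are singular or indefinite. For three matrices of order at least four with a nonzero positive-semidefinite linear combination, we prove that the joint range of the trace functions is convex, and we express the constrained infimum through symplectic eigenvalues. More generally, for matrices that vanish on a common symplectic subspace of less than half the dimension, we determine exactly how many trace functions can be admitted. As an application, we decide for every positive-semidefinite matrix whether the unconstrained infimum is attained, and find the rate at which it is approached.
\end{abstract}

\section{Introduction}
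For integers $1\le k\le n$, the set of real $2n\times 2k$ \emph{symplectic matrices} is
$$
\Spkn=\{X\in\R^{2n\times 2k}\,:\,X^TJ_{2n}X=J_{2k}\},\qquad
J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
$$
For $k=n$ it is the symplectic group $\Spn$. By Williamson's theorem \cite{Will36}, each symmetric positive-definite (spd) matrix $A\in\R^{2n\times 2n}$ satisfies $S^TAS=\diag(D,D)$ for some $S\in\Spn$ and $D=\diag(d_1,\ldots,d_n)$ with $0<d_1\le\cdots\le d_n$. These numbers are the \emph{symplectic eigenvalues} of $A$. The \emph{trace minimization theorem} of Hiroshima \cite{Hiro06} and of Bhatia and Jain \cite{BhatJ15} states that
\begin{equation}\label{eq:classical}
\min_{X\in\Spkn}\tr(X^TAX)=2\sum_{j=1}^kd_j .
\end{equation}

Son and Stykel \cite{SonS22} proved \eqref{eq:classical} for symmetric positive-semidefinite (spsd) matrices whose kernel is a symplectic subspace. For $k=n$, de Gosson \cite[Theorem~9]{deGo26} removed the condition on the kernel, with the minimum replaced by an infimum that need not be attained. The weighted function $\tr(NX^TAX)$ was minimized by Son \cite{Son25}, whose formula can also be derived from the principle of Liang and Li \cite{LiangL24} for Hermitian pencils. The critical points and local minimizers of \eqref{eq:classical} are described in \cite{SonAGS21}.

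All of these results concern a single trace function. In this note we minimize one trace function while others are prescribed. For example, $XX^T$ with $X\in\Spn$ is the covariance matrix of a pure Gaussian state, and the problem is then to minimize a quadratic energy when the expectations of other quadratic observables are given. A bound on the Frobenius norm of $X$ is another constraint of this type. Theorem~\ref{theo:main} shows that the constrained infimum is still given by symplectic eigenvalues, because the joint range of the trace functions is convex. For $n\ge2$ this holds for three symmetric matrices, every $k$ and every spd weight, provided that some linear combination of the matrices is nonzero and spsd. A common kernel can raise the number three. If $k=n$, the weight is the identity, and the matrices vanish on a symplectic subspace of dimension $2r\le n-2$, then the number becomes $(r+1)(2r+3)$. We determine the optimal number for all $k$, all weights and all such $r$. Theorem~\ref{theo:rate} then describes what happens to \eqref{eq:classical} when the kernel condition of \cite{SonS22} is dropped.

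We use the following notation and standard facts. We write $J$ for $J_{2n}$ when the size is clear, $\SPSD(2n)$ for the cone of $2n\times2n$ spsd matrices, and $A\succeq B$ if $A-B$ is spsd. The group $\Spn$ is connected and closed under transposition. By the symplectic Gram--Schmidt process \cite[Theorem~1.15]{deGo06}, every $X\in\Spkn$ can be completed to an element of $\Spn$ by adding pairs of columns. Likewise, linearly independent vectors $u_1,\ldots,u_l$ with $u_i^TJu_j=0$ for all $i,j$ are the first columns of an element of $\Spn$. A subspace is \emph{symplectic} if the form $x^TJy$ is nondegenerate on it. The indices $j$ and $n+j$ form the $j$th \emph{index pair}, and the \emph{block} of a $2n\times2n$ matrix on a set of index pairs is the corresponding principal submatrix. For $\mu\in\R^n$ we put $\Delta(\mu)=\diag(\mu_1,\ldots,\mu_n,\mu_1,\ldots,\mu_n)$. Finally, $\mu\prec\nu$ denotes majorization: the two vectors have the same sum and, for each $l$, the sum of the $l$ smallest entries of $\mu$ is at least that of $\nu$.

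\section{Symplectic orbits of symmetric positive-semidefinite matrices}\label{sec:orbits}
This section describes the set on which the trace functions become linear, and a convex set that contains it. For any $A\in\SPSD(2n)$, the matrix $\iu JA$ has the same eigenvalues as the Hermitian matrix $\iu A^{1/2}JA^{1/2}$. They have the form $\pm d_j(A)$ with $0\le d_1(A)\le\cdots\le d_n(A)$, and we call the $d_j(A)$ the symplectic eigenvalues of $A$. They are continuous in $A$ and invariant under symplectic congruence, and they agree with those of \cite{SonS22} when $\ker A$ is symplectic. The following substitute for Williamson's diagonal form is a weak version of the known normal form of semidefinite quadratic forms \cite{Will36,Horm95}.

\begin{lemma}\label{lem:factor}
Let $G\in\SPSD(2n)$ have exactly $s\ge1$ positive symplectic eigenvalues $g_1,\ldots,g_s$. Then
$$
G=X\Delta(g_1,\ldots,g_s)X^T+F_0F_0^T,
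$$
where $X\in\Sp(2s,2n)$, the matrix $[X\ F_0]$ has full column rank, and $F_0^TJX=0$. The matrix $F_0$ may have no columns.
\end{lemma}
\begin{proof}
Write $G=FF^T$ with $F$ of full column rank. The skew-symmetric matrix $F^TJF$ has the same nonzero eigenvalues as $JG$. After multiplying $F$ from the right by an orthogonal matrix, we may therefore assume that $F=[F_1\ F_2\ F_0]$ and
$$
F^TJF=\begin{bmatrix}0&D&0\\-D&0&0\\0&0&0\end{bmatrix},\qquad D=\diag(g_1,\ldots,g_s).
$$
Take $X=[F_1D^{-1/2}\ \ F_2D^{-1/2}]$.
\end{proof}

For a nonnegative vector $\mu\in\R^n$, consider the \emph{orbit}
$$
\calO_\mu=\{S\Delta(\mu)S^T\,:\,S\in\Spn\}.
$$
It does not depend on the order of the entries of $\mu$. From now on, $\nu\in\R^n$ is a nonzero vector with $\nu_1\ge\cdots\ge\nu_n\ge0$. For a symmetric matrix $A$ we set
$$
\sigma_\nu(A)=\begin{cases}2\sum_{j=1}^n\nu_jd_j(A)&\mbox{if }A\in\SPSD(2n),\\ -\infty&\mbox{otherwise.}\end{cases}
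$$
The next formula is known in substance \cite{deGo26,LiangL24,Son25}. We derive it from \eqref{eq:classical} in the generality needed later.

\begin{proposition}\label{prop:single}
For every symmetric $A\in\R^{2n\times2n}$, it holds that $\inf_{G\in\calO_\nu}\tr(AG)=\sigma_\nu(A)$.
\end{proposition}
\begin{proof}
Let $A$ be spd, let $S_l$ consist of the first $l$ column pairs of $S\in\Spn$, and put $\nu_{n+1}=0$. By \eqref{eq:classical},
$$
\tr(AS\Delta(\nu)S^T)=\sum_{l=1}^n(\nu_l-\nu_{l+1})\,\tr(S_l^TAS_l)\ge\sigma_\nu(A),
$$
with equality if $S$ brings $A$ to Williamson's diagonal form. For spsd $A$, apply this to $A+\varepsilon I$ and interchange the infima over $\varepsilon>0$ and over $G$. If $u^TAu<0$ for some $u$, choose $S$ with first column pair $(u,v)$, replace this pair by $(\tau u,v/\tau)$, and let $\tau\to\infty$.
\end{proof}

In particular, each function $d_1+\cdots+d_l$ is concave and monotone on $\SPSD(2n)$. Hence the set
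$$
\calK_\nu=\Big\{G\in\SPSD(2n)\,:\,\sum_{j=1}^ld_j(G)\ge\sum_{j=1}^l\nu_{n+1-j}\ \mbox{ for }l=1,\ldots,n\Big\}
$$
is closed and convex, and $G'\succeq G\in\calK_\nu$ implies $G'\in\calK_\nu$. It contains $\calO_\mu$ whenever $\mu\prec\nu$. Its defining inequalities are those of weak supermajorization, which also governs the symplectic Schur--Horn theorem \cite{BhatJ20}. We need two elementary facts about majorization.

\begin{lemma}\label{lem:truncate}
If $g\in\R^n$ and $\Delta(g)\in\calK_\nu$, then there is $\theta>0$ such that the vector $\bar g$ with entries $\bar g_j=\min\{g_j,\theta\}$ satisfies $\bar g\prec\nu$.
\end{lemma}
\begin{proof}
Order $g$ increasingly. Since $\sum g_j\ge\sum\nu_j>0$, we can choose $\theta>0$ with $\sum\bar g_j=\sum\nu_j$. Let $l_0$ be the number of entries of $g$ below $\theta$. The inequality $\sum_{j\le l}\bar g_j\ge\sum_{j\le l}\nu_{n+1-j}$ holds for $0\le l\le l_0$ by assumption, and for $l=n$ by the choice of $\theta$. For $l_0\le l\le n$, its left-hand side is affine in $l$ and its right-hand side is convex in $l$. So it holds for all $l$.
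\end{proof}

A \emph{transfer} replaces two entries $\alpha>\beta$ of a vector by two numbers in the open interval $(\beta,\alpha)$ with the same sum. The second fact is that $\mu\prec\nu$ if and only if $\mu$ arises from $\nu$ by finitely many transfers and permutations \cite[Chapter~2, Lemma~B.1]{MarsOA11}.

Transfers have a geometric meaning for orbits. For a complex $n\times n$ matrix $H$, let
$$
\Gamma(H)=\begin{bmatrix}\mathrm{Re}\,H&\mathrm{Im}\,H\\-\mathrm{Im}\,H&\mathrm{Re}\,H\end{bmatrix}.
$$
The map $\Gamma$ is an isomorphism of real algebras onto the real matrices that commute with $J$, and $\Gamma(H^*)=\Gamma(H)^T$. It thus takes unitary matrices to symplectic ones, and Hermitian matrices with nonnegative eigenvalues $\mu_1,\ldots,\mu_n$ into $\calO_\mu$. Suppose that $\mu$ arises from a nonnegative vector $\mu'$ by a transfer, say between the entries $\mu_1'>\mu_2'$. Define
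\begin{equation}\label{eq:ball}
\calB=\big\{\diag(H_0,\mu_3,\ldots,\mu_n)\,:\,H_0=H_0^*\in\mathbb{C}^{2\times2},\ \tr(H_0)=\mu_1+\mu_2,\ \lambda_{\min}(H_0)\ge\mu_2'\big\}.
\end{equation}
This is a closed ball in a three-dimensional affine space, and $\diag(\mu)$ is an interior point. The matrices on its boundary have the eigenvalues $\mu_1',\ldots,\mu_n'$. Therefore,
\begin{equation}\label{eq:sphere}
S\,\Gamma(\partial\calB)\,S^T\subset\calO_{\mu'}\qquad\mbox{for all }S\in\Spn .
\end{equation}
The next proposition explains the role of the number three in this note.

\begin{proposition}\label{prop:three}
Every $G\in\calK_\nu\setminus\calO_\nu$ lies in the relative interior of a three-dimensional convex subset of $\calK_\nu$.
\end{proposition}
\begin{proof}
Since $\nu\ne0$, Lemma~\ref{lem:factor} applies to $G$. Put $g=(g_1,\ldots,g_s,0,\ldots,0)\in\R^n$, so that $\calO_g\subset\calK_\nu$.

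Suppose first that $F_0$ has a column $w$. Let $(u,v)$ be the first column pair of $X$. As $u,v,w$ are linearly independent, the matrices
$$
G(\alpha,\beta,\gamma)=G+\alpha(uw^T+wu^T)+\beta(vw^T+wv^T)+\gamma ww^T
$$
form a three-dimensional affine space. Replacing $(u,v)$ by $(u+\alpha w/g_1,\,v+\beta w/g_1)$ turns $X$ into a matrix $X'$, which is symplectic because $w^TJX=0$. We have
$$
G(\alpha,\beta,\gamma)-X'\Delta(g_1,\ldots,g_s)X'^T\succeq\Big(1+\gamma-\frac{\alpha^2+\beta^2}{g_1}\Big)ww^T .
$$
For small $\alpha,\beta,\gamma$, the matrix $G(\alpha,\beta,\gamma)$ thus dominates an element of $\calO_g$ and belongs to $\calK_\nu$.

Otherwise $G=S\Delta(g)S^T$ with $S\in\Spn$. Take $\bar g$ from Lemma~\ref{lem:truncate}. If $\bar g_j<g_j$ for some $j$, let $Y\in\R^{2n\times2}$ be the $j$th column pair of $S$. For all small symmetric $M\in\R^{2\times2}$ we have $G+YMY^T\succeq S\Delta(\bar g)S^T\in\calK_\nu$, which gives the required subset. If $\bar g=g$, then $g\prec\nu$, and $g$ is not a permutation of $\nu$. So $g$ arises by a transfer from some $\mu'\prec\nu$. With the corresponding ball \eqref{eq:ball}, the set $S\,\Gamma(\calB)\,S^T$ has $G$ in its relative interior. By \eqref{eq:sphere}, it is contained in $\conv\,\calO_{\mu'}\subset\calK_\nu$.
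\end{proof}

\section{Constrained trace minimization theorem}\label{sec:main}
Convexity of joint ranges is a classical subject for unitary orbits. Westwick \cite{West75} extended the Toeplitz--Hausdorff theorem to two weighted trace functions, and Poon \cite{Poon80} gave a proof by transfers. Au-Yeung and Tsing \cite{AuYT83} treated three Hermitian matrices of order at least three by deforming ellipsoids. Lemma~\ref{lem:transfer} below adapts the ideas of these last two papers. Transfers alone do not suffice here, because symplectic orbits are unbounded and the sum of the symplectic eigenvalues is not constant on $\calK_\nu$. For $k=1$ and two matrices, convexity follows from the theorem of Li, Tsing and Uhlig \cite{LiTU96} on numerical ranges in indefinite inner product spaces. Counting dimensions at an extreme point is the method of Barvinok \cite{Barv95} and Pataki \cite{Pata98}. The results of \cite{AuYP79,Barv01,Poly98} go one equation beyond this count under a definiteness or boundedness assumption. In our setting, one nonzero semidefinite combination will be enough for the corresponding step. A different duality question on $\Spkn$, for the semidefinite relaxation of the nearest symplectic matrix problem, is studied in \cite{XieZT26}.

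Let $N\in\R^{2k\times2k}$ be spd with symplectic eigenvalues $\nu_1\ge\cdots\ge\nu_k$, and put $\nu_j=0$ for $k<j\le n$. Given symmetric matrices $A_1,\ldots,A_m\in\R^{2n\times2n}$, define
$$
f_i(X)=\tr(NX^TA_iX),\qquad
\calW=\{(f_1(X),\ldots,f_m(X))\,:\,X\in\Spkn\}.
$$
Let $\calV$ be the joint range of $f_2,\ldots,f_m$, defined in the same way. For an integer $r\ge0$ with $n\ge2r+2$, set
\begin{equation}\label{eq:mstar}
m_*=\begin{cases}
3&\mbox{if }\nu_{r+1}>\nu_n,\\
(r+1)(2r+3)&\mbox{if }\nu_{r+1}=\nu_n>0,\\
k(2k+3)&\mbox{if }\nu_{r+1}=0.
\end{cases}
\end{equation}
For $N=I_{2k}$, the three cases are $r<k<n$, $k=n$, and $k\le r$. The choice $r=0$ gives $m_*=3$ for all $k$ and $N$, and it imposes no condition on the kernels in the following theorem.

\begin{theorem}\label{theo:main}
Let $n\ge2r+2$, and let $A_1,\ldots,A_m\in\R^{2n\times2n}$ be symmetric matrices whose kernels contain a common symplectic subspace of dimension $2r$. Assume that $m<m_*$, or that $m=m_*$ and some linear combination of $A_1,\ldots,A_m$ is a nonzero spsd matrix. Then the following statements hold:
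\begin{enumerate}
\item The set $\calW$ is convex. Its interior consists of the points $p\in\R^m$ that satisfy $\lambda^Tp>\sigma_\nu(\sum_i\lambda_iA_i)$ for all $\lambda\ne0$.
\item For every $b=(b_2,\ldots,b_m)$ in the relative interior of $\calV$,
\begin{equation}\label{eq:main}
\inf_{\substack{X\in\Spkn\\ f_i(X)=b_i,\ i=2,\ldots,m}}\tr(NX^TA_1X)
=\sup_{\lambda_2,\ldots,\lambda_m\in\R}\Big\{\sigma_\nu\Big(A_1+\sum_{i=2}^m\lambda_iA_i\Big)-\sum_{i=2}^m\lambda_ib_i\Big\},
\end{equation}
and the supremum is attained if it is finite.
\end{enumerate}
The number $m_*$ is optimal for every choice of $n$, $k$, $N$ and $r$. Namely, there are $m_*+1$ matrices with such a common kernel and a nonzero spsd combination for which $\calW$ is not convex and \eqref{eq:main} fails at an interior point of $\calV$.
\end{theorem}

The value in \eqref{eq:classical} and in \cite{SonS22} is the case $m=1$, $N=I_{2k}$ of \eqref{eq:main}. The third case of \eqref{eq:mstar} reduces directly to the Barvinok--Pataki bound and is included to make the list complete. The first two cases rest on two lemmas.

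Put $L(G)=(\tr(A_1G),\ldots,\tr(A_mG))$. By Williamson's theorem for $N$, the matrices $XNX^T$ with $X\in\Spkn$ form exactly the orbit $\calO_\nu$. Hence
\begin{equation}\label{eq:support}
\calW=L(\calO_\nu),\qquad \inf_{w\in\calW}\lambda^Tw=\sigma_\nu\Big(\sum_{i=1}^m\lambda_iA_i\Big)\quad\mbox{for all }\lambda\in\R^m,
\end{equation}
where the second equality is Proposition~\ref{prop:single}.

In both lemmas we fix a nonzero spsd matrix $A_0=\sum_i\eta_iA_i$ and a point $p\in\R^m$. With $p_0=\eta^Tp$, the equation $L(G)=p$ implies $\tr(A_0G)=p_0$. We call a nonnegative vector $\mu\in\R^n$ \emph{admissible} if $p\in L(\calO_\mu)$. We will use the following observation.
\begin{itemize}
\item[($*$)] Let $\calC$ be a closed convex set that contains no line and lies in an affine space of dimension at least $m$. Let $T$ be an affine map from this space to $\R^m$. If $p\in T(\calC)\setminus T(\partial\calC)$, then $T$ is bijective and $T^{-1}(p)$ is an interior point of $\calC$.
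\end{itemize}
Indeed, if $T$ were not injective, it would equal $p$ on a line through a point of $\calC$, and this line would meet $\partial\calC$.

The first lemma lowers a symplectic eigenvalue without changing the traces.

\begin{lemma}\label{lem:lower}
Let $1\le s<n$, $m\le s(2s+1)$ and $\theta>0$. Suppose that $\mu$ is admissible, has positive entries, and satisfies $\mu_1,\ldots,\mu_s>\theta$. Then there is an admissible $\mu'$ with $\min\{\mu_1',\ldots,\mu_s'\}=\theta$ and $\mu_j'=\mu_j$ for $j>s$.
\end{lemma}
\begin{proof}
The set $\calC=\{M\in\SPSD(2s):d_1(M)\ge\theta\}$ is closed and convex, and contains no line. It lies in the space of symmetric $2s\times2s$ matrices, which has dimension $s(2s+1)$. Every $M\in\partial\calC$ is spd with $d_1(M)=\theta$. For $S\in\Spn$, let $X$ consist of the first $s$ column pairs of $S$ and $Y$ of the remaining ones, and put
$$
T_S(M)=L\big(XMX^T+Y\Delta(\mu_{s+1},\ldots,\mu_n)Y^T\big).
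$$
If $p\in T_S(\partial\calC)$ for some $S$, then Williamson's theorem applied to the corresponding $M$ yields $\mu'$. Assume that this never happens.

Since $\mu$ is admissible, there is $S$ with $p\in T_S(\calC)$. By ($*$), the map $T_S$ is bijective and $T_S^{-1}(p)$ is interior to $\calC$. Both properties persist under small changes of $S$. We may therefore assume that the last column pair $(y,y')$ of $S$ satisfies $A_0y\ne0$. To see this, suppose that $A_0y=0$, choose $w$ with $A_0w\ne0$ and $w^TJy\ne0$, and multiply $S$ from the left by the symplectic matrix $I+\varepsilon ww^TJ$ with small $\varepsilon\ne0$.

For $\tau\ge1$, let $S_\tau$ arise from $S$ by replacing $(y,y')$ by $(\tau y,y'/\tau)$. Since $s<n$, this changes neither $X$ nor the linear part of $T_S$. Thus $M_\tau=T_{S_\tau}^{-1}(p)$ is defined and continuous for all $\tau\ge1$, and $M_1\in\calC$. Whenever $M_\tau\in\calC$, all terms in the argument of $L$ are spsd, so that
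$$
p_0\ge\mu_n\tau^2\,y^TA_0y .
$$
This fails for large $\tau$. Hence $M_\tau\in\partial\calC$ for some $\tau$, contrary to our assumption.
\end{proof}

The second lemma reverses a transfer. Unlike its unitary counterpart, it also holds for $n=2$.

\begin{lemma}\label{lem:transfer}
Let $n\ge2$ and $m\le3$. If $\mu$ is admissible and arises from a nonnegative vector $\mu'$ by a transfer, then $\mu'$ is admissible.
\end{lemma}
\begin{proof}
Assume that $\mu'$ is not admissible. Let $\calB$ be the ball \eqref{eq:ball}, and put $T_S(H)=L(S\,\Gamma(H)\,S^T)$ on its affine hull. The set
$$
\Sigma=\{S\in\Spn\,:\,p\in T_S(\calB)\}
$$
is nonempty because $\mu$ is admissible, and closed because $\calB$ is compact. By \eqref{eq:sphere}, we have $p\notin T_S(\partial\calB)$ for all $S$. So ($*$) shows that, for $S\in\Sigma$, the map $T_S$ is bijective and $T_S^{-1}(p)$ is interior to $\calB$. It follows that $\Sigma$ is open, and hence $\Sigma=\Spn$. Thus, for every $S\in\Spn$ there is $H\in\calB$ with
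\begin{equation}\label{eq:every}
\tr\big(S^TA_0S\,\Gamma(H)\big)=p_0 .
\end{equation}
Moreover, $p$ is an interior point of $T_S(\calB)$, and the nonzero linear function $w\mapsto\eta^Tw$ is nonnegative on this set. Therefore $p_0>0$.

Suppose that $A_0=xx^T$ has rank one. The group $\Spn$ acts transitively on the nonzero vectors, so $S^Tx$ can be made arbitrarily short. Since $\calB$ is bounded, this contradicts \eqref{eq:every}.

Otherwise $A_0\succeq x_1x_1^T+x_2x_2^T$ with linearly independent $x_1,x_2$. The matrix $\Omega=x_1x_2^T-x_2x_1^T$ has rank $2<2n$, so $J^{-1}\Omega$ is not a multiple of the identity. Choose $u_2$ such that $\Omega u_2$ is not a multiple of $Ju_2$, and then $u_1$ with $u_1^TJu_2=0$ and $u_1^T\Omega u_2\ne0$. The last number equals $\det([x_1\ x_2]^T[u_1\ u_2])$. Hence $[u_1\ u_2]^TA_0[u_1\ u_2]\succeq\delta I_2$ for some $\delta>0$. Take $[U\ V]\in\Spn$ such that $U\in\R^{2n\times n}$ has the first two columns $u_1,u_2$, and put $S=[\tau U\ \ \tau^{-1}V]$. As $\tau\to\infty$, we have, uniformly for $H\in\calB$,
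$$
\tr\big(S^TA_0S\,\Gamma(H)\big)=\tau^2\,\tr(U^TA_0U\,\mathrm{Re}\,H)+O(1)\ge\tau^2\delta(\mu_1+\mu_2)+O(1).
$$
Since $\mu_1+\mu_2>0$, this again contradicts \eqref{eq:every}.
\end{proof}

To handle the common kernel, let $G^\circ$ denote the block of $G$ on the index pairs $r+1,\ldots,n$. The interlacing theorem \cite{BhatJ15} states that deleting one index pair from an spd matrix $G$ of order $2n$ gives a matrix $G'$ with $d_j(G)\le d_j(G')\le d_{j+2}(G)$, where $d_{n+1}(G)=\infty$. By continuity, it holds for spsd matrices too. We apply it $r$ times. For $G\in\calO_\nu$, the symplectic eigenvalues $g_1\ge\cdots\ge g_{n-r}$ of $G^\circ$ then satisfy
\begin{equation}\label{eq:interlace}
g_j\ge\nu_{r+j}\quad(j=1,\ldots,n-r),\qquad g_{r+1}\le\nu_1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
A simultaneous symplectic congruence of the $A_i$ changes neither $\calW$ nor the two sides of \eqref{eq:main}. We may thus assume that their rows and columns on the index pairs $1,\ldots,r$ vanish. Then $L(G)=L^\circ(G^\circ)$, where $L^\circ$ is formed with the blocks $A_i^\circ$. If $m<m_*$, we append a nonzero spsd matrix of the same form. Since $\calW$ is a projection of the enlarged joint range, it suffices to prove convexity when $m\le m_*$ and a nonzero spsd combination $A_0$ exists.

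\emph{Convexity for $m\le3$.} We show that $\calW=L(\calK_\nu)$. One inclusion is clear. For the other, let $p\in L(\calK_\nu)$ and $\calF=\{G\in\calK_\nu:L(G)=p\}$.

Suppose that $\calF$ contains an spd matrix. By Williamson's theorem, the vector $g$ of its symplectic eigenvalues is admissible. Take $\theta$ and $\bar g$ from Lemma~\ref{lem:truncate}. Lemma~\ref{lem:lower} with $s=1$, applied to each entry greater than $\theta$ in turn, shows that $\bar g$ is admissible. Since $\bar g$ arises from $\nu$ by transfers and permutations, Lemma~\ref{lem:transfer} shows that $\nu$ is admissible. Thus $p\in\calW$.

Suppose now that $\calF$ contains no spd matrix. The set $\calF$ is nonempty, closed and convex, and contains no line, so it has an extreme point $G$. Assume that $G\notin\calO_\nu$, and let $\calD\subset\calK_\nu$ be the three-dimensional set from Proposition~\ref{prop:three}. Since $G$ is extreme in $\calF$, the map $L$ is injective on the affine hull of $\calD$. Hence $m=3$ and $L(\calD)$ is a neighborhood of $p$. For small $\varepsilon>0$ there is then $G'\in\calD$ with $L(G')=p-\varepsilon L(I)$. The spd matrix $G'+\varepsilon I$ lies in $\calF$, which is a contradiction. So $G\in\calO_\nu$ and $p\in\calW$.

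\emph{Convexity for $\nu_{r+1}=\nu_n=\theta>0$.} We show that $\calW=L^\circ(\calC)$ for the convex set
$$
\calC=\{M\in\SPSD(2n-2r)\,:\,d_1(M)\ge\theta\}.
$$
By \eqref{eq:interlace}, we have $\calW\subset L^\circ(\calC)$. Conversely, let $p\in L^\circ(\calC)$. Choose $M\in\calC$ with $L^\circ(M)=p$ and with as few symplectic eigenvalues greater than $\theta$ as possible. Lemma~\ref{lem:lower} applies to $L^\circ$ with $s=r+1$, because $r+1<n-r$ and $m\le(r+1)(2r+3)$. It shows that at most $r$ symplectic eigenvalues of $M$ exceed $\theta$. Hence $M=S\Delta(g)S^T$ with $S\in\Sp(2n-2r)$ and $g=(g_1,\ldots,g_r,\theta,\ldots,\theta)$, where all $g_j\ge\theta$.

It remains to realize $M$ as $G^\circ$ with $G\in\calO_\nu$. We do this as in the purification of Gaussian states \cite{HoleW01}. For $j=1,\ldots,r$, transform $\Delta(\nu)$ on the index pairs $j$ and $r+j$ by congruence with
$$
\diag(R_j,R_j^{-1})\in\Sp(4),\qquad
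R_j=\begin{bmatrix}\cosh\tau_j&\sinh\tau_j\\ \sinh\tau_j&\cosh\tau_j\end{bmatrix},
$$
where $\tau_j$ solves $\nu_j\sinh^2\tau_j+\theta\cosh^2\tau_j=g_j$. The block of the result on the index pairs $r+1,\ldots,n$ is $\Delta(g)$. A congruence with $S$ on these index pairs gives $G\in\calO_\nu$ with $G^\circ=M$.

\emph{Convexity for $\nu_{r+1}=0$.} Here $k\le r$. Every real skew-symmetric matrix of order $2k$ can then be written as $Z^TJ_{2r}Z$ with $Z\in\R^{2r\times2k}$. Given any $Y\in\R^{(2n-2r)\times2k}$, we apply this to $J_{2k}-Y^TJY$ and obtain an element of $\Spkn$ that has the rows of $Z$ on the first $r$ index pairs and the rows of $Y$ on the others. So $G^\circ=YNY^T$ runs through all spsd matrices of rank at most $2k$. By \cite{Barv95,Pata98}, a system of $m$ linear equations that has an spsd solution has one whose rank $q$ satisfies $q(q+1)/2\le m$. For $m\le k(2k+3)$ this gives $q\le2k$. Thus $\calW=L^\circ(\SPSD(2n-2r))$ is convex.

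\emph{Consequences of convexity.} A point $p$ lies outside the interior of the convex set $\calW$ if and only if $\lambda^Tp\le\inf_{w\in\calW}\lambda^Tw$ for some $\lambda\ne0$. Together with \eqref{eq:support}, this completes the proof of statement~1.

Denote the left- and right-hand sides of \eqref{eq:main} by $\varphi(b)$ and $\psi(b)$. For any $m$, it follows from \eqref{eq:support} that
\begin{equation}\label{eq:weak}
\psi(b)\le t\qquad\mbox{whenever }(t,b)\in\conv\,\calW .
\end{equation}
In particular $\psi(b)\le\varphi(b)$, which settles the case $\varphi(b)=-\infty$. Since $\calW$ is convex, $\varphi$ is a convex function with effective domain $\calV$. If it is finite at the relative interior point $b$, then it is proper and has a subgradient $-(\lambda_2,\ldots,\lambda_m)$ at $b$ \cite[Theorems~7.2 and~23.4]{Rock70}. This gives
$$
f_1(X)+\sum_{i=2}^m\lambda_i\big(f_i(X)-b_i\big)\ge\varphi(b)\qquad\mbox{for all }X\in\Spkn .
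$$
Taking the infimum over $X$ and using \eqref{eq:support}, we obtain statement~2.

\emph{Optimality.} The last argument used only the convexity of $\calW$. It therefore suffices to violate \eqref{eq:main} with $m_*$ constraints. Each constraint below prescribes one entry of the symmetric matrix $G^\circ$, where $G=XNX^T$. At least one of these entries is diagonal, which corresponds to a nonzero spsd matrix $A_i$. So $\calV$ is convex by statement~1.

If $\nu_{r+1}=0$, let $B$ be a principal submatrix of $G^\circ$ of order $2k+1$. It runs through all singular spsd matrices of this order. Take $f_1=-B_{11}$, and require the other $k(2k+3)$ entries on and above the diagonal of $B$ to be those of the identity. This $b$ is interior to $\calV$, since for nearby data we can choose $B_{11}$ so that the Schur complement of the trailing block vanishes. We have $\varphi(b)=0$. On the other hand, $(-t,b)\in\conv\,\calW$ for all $t\ge0$, so $\psi(b)=-\infty$ by \eqref{eq:weak}.

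In the other two cases we take $A_1=\Delta(a)$ with a nondecreasing vector $a$, so that $\sigma_\nu(A_1)=2\sum_ja_j\nu_j$. The data are as follows.
\begin{itemize}
\item[(a)] If $\nu_{r+1}>\nu_n$, choose $l>r$ and $\beta$ with $\nu_l>\beta>\nu_{l+1}$. Let $a_j=0$ for $j\le r$, and let $0<a_{r+1}\le\cdots\le a_n$ with $a_l=a_{l+1}$ as the only equality. Impose
$$
(G_{l,l},\,G_{l,l+1},\,G_{l,n+l+1})=b=(\beta,0,0).
$$
Consider $G=\Gamma(H)$, where $H$ arises from $\diag(\nu)$ by a unitary similarity on the indices $l,l+1$. These matrices lie in $\calO_\nu$ and satisfy $\tr(A_1G)=\sigma_\nu(A_1)$. Their three constrained entries fill the sphere that has the segment from $(\nu_{l+1},0,0)$ to $(\nu_l,0,0)$ as a diameter.
\item[(b)] If $\nu_{r+1}=\nu_n=\theta>0$, let $a_j=0$ for $j\le2r+1$ and $a_j=1$ otherwise. Let $B$ be the block of $G$ on the index pairs $r+1,\ldots,2r+1$, and impose $B=\beta I$ with $\beta>\nu_1$. Replacing this block of $\Delta(\nu)$ by $\theta SS^T$ with $S\in\Sp(2r+2)$ gives $G\in\calO_\nu$ with $\tr(A_1G)=\sigma_\nu(A_1)$. Every spd matrix $B$ with $d_1(B)\ge\theta$ is the mean of two such blocks. This follows from Williamson's theorem, because $gI_2$ with $g\ge\theta$ is the mean of $\theta\,\diag(\tau,1/\tau)$ and $\theta\,\diag(1/\tau,\tau)$ for some $\tau>0$.
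\end{itemize}
In both cases, $b$ is interior to $\calV$ and $(\sigma_\nu(A_1),b)\in\conv\,\calW$. Hence $\psi(b)\le\sigma_\nu(A_1)\le\varphi(b)$. We show that the second inequality is strict.

Assume that $\varphi(b)=\sigma_\nu(A_1)$. Along a minimizing sequence, the spsd blocks $G^\circ$ have bounded diagonals, so they have a limit point $M$. This matrix satisfies the constraints, its symplectic eigenvalues $g_j$ satisfy \eqref{eq:interlace}, and $\tr(A_1^\circ M)=\sigma_\nu(A_1)$. Let $S\in\Sp(2n-2r)$. We apply Proposition~\ref{prop:single} to the matrix $SMS^T$ with the weights $a_n,\ldots,a_{r+1}$ and obtain
\begin{equation}\label{eq:chain}
\tr(A_1^\circ SMS^T)\ge2\sum_{j=1}^{n-r}a_{r+j}g_j\ge2\sum_{j=1}^{n-r}a_{r+j}\nu_{r+j}=\tr(A_1^\circ M).
\end{equation}
Thus $S=I$ minimizes the left-hand side. Differentiation along $S=\exp(\tau JY)$ gives $\tr(MA_1^\circ JY)=0$ for all symmetric $Y$, that is, $MA_1^\circ J=JA_1^\circ M$. Since $A_1^\circ$ commutes with $J$, the matrix $M$ commutes with $JA_1^\circ$ and with its square $-(A_1^\circ)^2$. Hence it commutes with the spsd matrix $A_1^\circ$.

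In case (b), $M$ is therefore block diagonal with the block $B=\beta I$. This gives $g_{r+1}\ge\beta>\nu_1$, contrary to \eqref{eq:interlace}. In case (a), $A_1^\circ$ is invertible, so $M$ also commutes with $J$. Thus $M=\Gamma(H)$ with a Hermitian matrix $H$, indexed by $r+1,\ldots,n$, that commutes with $\diag(a_{r+1},\ldots,a_n)$. By the choice of $a$ and the constraints, the only nonzero entry in row $l$ of $H$ is $H_{l,l}=\beta$. So $\beta$ is one of the $g_j$. But equality in \eqref{eq:chain} for $S=I$ forces $g_j=\nu_{r+j}$ for all $j$, and $\beta$ is not an entry of $\nu$. This contradiction completes the proof.
\end{proof}

\begin{remark}
The assumption of a nonzero spsd combination for $m=m_*$ cannot be omitted from the theorem. Let $n=k=2$, $r=0$ and $N=I_4$. For $G=XX^T$, let $G_1,G_2$ be the blocks on the two index pairs, and let $C$ be the $2\times2$ block that couples them. The identity $GJG=J$ gives $\det G_1=1-\det C=\det G_2$. Since $G$ is spd, the three entries of $G_1-2G_2$ never vanish simultaneously. They do vanish for $G_1=2I_2$, $G_2=I_2$, $C=0$, and this matrix is the mean of two matrices of the form $XX^T$. So the joint range of these three trace functions is not convex.
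\end{remark}

\section{Trace minimization without the symplectic kernel condition}
We return to one spsd matrix $A$ and $N=I_{2k}$, and write $\sigma(A)=2\sum_{j\le k}d_j(A)$. By Proposition~\ref{prop:single}, this is the infimum of $\tr(X^TAX)$ over $\Spkn$. It is attained when $\ker A$ is symplectic \cite{SonS22}, and examples where it is not attained are given in \cite{deGo26}. To measure this failure, we bound the Frobenius norm of $X$ and study
$$
\omega(\rho)=\min\{\tr(X^TAX)\,:\,X\in\Spkn,\ \|X\|_F^2\le\rho\},\qquad\rho\ge2k .
$$

The answer involves the subspace $\mathbb{T}=\ker(A^{1/2}JA^{1/2})\cap\range(A)$. Let $t=\dim\mathbb{T}$. The map $x\mapsto JA^{1/2}x$ takes $\mathbb{T}$ bijectively onto $\ker A\cap J\,\range(A)$, which consists of the vectors $y\in\ker A$ with $y^TJy'=0$ for all $y'\in\ker A$. Hence $t=0$ exactly when $\ker A$ is symplectic, and $2z=\dim\ker A-t$ is the largest dimension of a symplectic subspace of $\ker A$. Let $0<\gamma_1\le\cdots\le\gamma_t$ be the square roots of the eigenvalues of the orthogonal compression of $A$ to $\mathbb{T}$, and set
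$$
\kappa=\sum_{1\le j\le\min\{t,\,k-z\}}\gamma_j ,
$$
where an empty sum is zero.

\begin{theorem}\label{theo:rate}
Let $n\ge2$ and $A\in\SPSD(2n)$. For every $\rho>2k$, it holds that
\begin{equation}\label{eq:bounded}
\omega(\rho)=\max_{\lambda\ge0}\{\sigma(A+\lambda I)-\lambda\rho\},
\end{equation}
and
$$
\omega(\rho)=2\sum_{j=1}^kd_j(A)+\frac{\kappa^2}{\rho}+O(\rho^{-2})\qquad\mbox{as }\rho\to\infty .
$$
The minimum in \eqref{eq:classical} exists if and only if $\ker A$ is symplectic or contains a symplectic subspace of dimension $2k$.
\end{theorem}
\begin{proof}
By Theorem~\ref{theo:main}, the joint range of $\tr(X^TAX)$ and $\|X\|_F^2$ is convex. So $\omega$ is convex and nonincreasing on $[2k,\infty)$, and it has a subgradient $-\lambda\le0$ at $\rho>2k$. This gives $\tr(X^TAX)+\lambda(\|X\|_F^2-\rho)\ge\omega(\rho)$ for all $X\in\Spkn$, and hence $\sigma(A+\lambda I)-\lambda\rho\ge\omega(\rho)$. The reverse inequality holds for every $\lambda\ge0$ by Proposition~\ref{prop:single}. This proves \eqref{eq:bounded}.

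Let $P$ be the orthogonal projector onto $\ker A$. As $\lambda\downarrow0$, we have $(A+\lambda I)^{1/2}=A^{1/2}+\sqrt\lambda\,P+O(\lambda)$, and thus
$$
\iu(A+\lambda I)^{1/2}J(A+\lambda I)^{1/2}=M_0+\sqrt\lambda\,M_1+O(\lambda)
$$
with the Hermitian matrices $M_0=\iu A^{1/2}JA^{1/2}$ and $M_1=\iu(PJA^{1/2}+A^{1/2}JP)$. By first-order perturbation theory \cite[Chapter~II]{Kato95}, the eigenvalues of the left-hand side are $\alpha+\sqrt\lambda\,\beta+O(\lambda)$. Here $\alpha$ is an eigenvalue of $M_0$, and $\beta$ runs through the eigenvalues of the compression of $M_1$ to the eigenspace of $\alpha$.

For $\alpha\ne0$, this eigenspace is annihilated by $P$, so the compression is zero. For $\alpha=0$, the eigenspace is the complexification of $\ker A\oplus\mathbb{T}$, and the compression is
$$
\begin{bmatrix}0&\iu E\\-\iu E^T&0\end{bmatrix},\qquad E:\mathbb{T}\to\ker A,\quad Ex=JA^{1/2}x .
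$$
Since $\|Ex\|^2=x^TAx$, its eigenvalues are $\pm\gamma_1,\ldots,\pm\gamma_t$ together with $2z$ zeros. Therefore $d_{z+j}(A+\lambda I)=\gamma_j\sqrt\lambda+O(\lambda)$ for $j=1,\ldots,t$, while all other symplectic eigenvalues move by $O(\lambda)$. So there is $c>0$ with
$$
\big|\sigma(A+\lambda I)-\sigma(A)-2\kappa\sqrt\lambda\,\big|\le c\lambda
$$
for small $\lambda\ge0$. After enlarging $c$, this holds for all $\lambda\ge0$, because $0\le\sigma(A+\lambda I)\le2k(\|A\|_2+\lambda)$. Inserting it in \eqref{eq:bounded} and maximizing over $\lambda$, we find
$$
\frac{\kappa^2}{\rho+c}\le\omega(\rho)-\sigma(A)\le\frac{\kappa^2}{\rho-c}\qquad\mbox{for }\rho>\max\{c,2k\}.
$$
This proves the expansion. It also shows that $\omega(\rho)=\sigma(A)$ for some $\rho$ if and only if $\kappa=0$, which means that $t=0$ or $k\le z$.
\end{proof}

\begin{remark}
The left-hand side of \eqref{eq:main} is a nonconvex problem in $4nk$ variables, whereas the right-hand side maximizes a concave function of $m-1$ variables. One evaluation of this function requires a test for semidefiniteness and the $k$ smallest symplectic eigenvalues of one matrix. Where that matrix is spd, they can be computed by the method of \cite{SonAGS21}.
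\end{remark}

\end{document}
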